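# The Cubic Cost of Encoding Categorical Data: Lower Bounds for Arbitrary Hyperdimensional Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

In hyperdimensional computing (HDC), a record of $s$ categorical features is stored as a single vector, and the dot-product of two such vectors estimates the number of features on which the records agree. Sums of random codewords and Bloom filters both achieve additive error $\Delta$ on all pairs of records in dimension $O(s^3\log m/\Delta^2)$, where $m$ is the size of the alphabet. We ask whether some other encoding can avoid the cubic dependence on $s$, and show that none can. Every encoding, linear or not, requires dimension $\Omega(\min\{m,s^3/\Delta^2\})$. For alphabets of polynomial size, an explicit Bloom filter or the uncompressed representation meets this bound. For larger alphabets, we show that the logarithm of the alphabet size is needed as well, up to a factor polylogarithmic in the dimension. The cubic bound also survives, up to logarithmic factors, when queries and stored records are encoded differently.

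## 1. Introduction

Hyperdimensional computing replaces symbolic data by vectors, and carries out learning and recall by comparing those vectors (Kanerva, 2009). The dimension $d$ of the vectors sets the size of the models trained on them, so it is important to know how small $d$ can be.

Thomas et al. (2022) analyze encodings of records with $s$ categorical features, drawn from a large alphabet of $m$ symbols. Their criterion is that every dot-product be preserved to within an additive error $\Delta$. They study two quite different encodings. One adds dense random codewords and is linear. The other takes the logical OR of sparse hashed codewords and is not. Both analyses end at the same dimension, $d=O(s^3\log m/\Delta^2)$.

This coincidence raises a question. *Is the cubic dependence on $s$ a weakness of these two constructions, or must every encoding pay it?*

There is reason to hope for an improvement. In a random code, a typical pair of records is already handled correctly at $d\approx s^2/\Delta^2$. The third factor of $s$ is spent on rare pairs whose many small errors happen to align. A nonlinear encoder can move each record separately, and might repair those pairs one at a time. It could threshold, thin, resolve hash collisions, or be a trained network or an arbitrary table.

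We show that none of this helps. We prove the following results.

- Every encoding that preserves dot-products to within $\Delta$ has dimension $\Omega(\min\{m,s^3/\Delta^2\})$ (Theorem 1). The best bound we know how to extract from earlier work on arbitrary encodings is quadratic in $s$.
- This is the optimal dimension, up to a constant, when each feature takes $(s/\Delta)^{O(1)}$ values (Corollary 1). It is attained by encoding each feature separately and concatenating the results.
- When each feature takes $q\ge(s/\Delta)^2$ values, the optimal dimension is $s^3\log q/\Delta^2$, up to a factor polylogarithmic in that dimension (Theorem 2).
- Encoding the two arguments of the dot-product differently weakens the first bound by at most a factor $O(\log^2 d)$ (Theorem 3).

## 2. Background and Related Work

We first review guarantees for particular encodings, and then the known lower bounds.

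### 2.1 Encoding Sets in HDC

Thomas, Dasgupta and Rosing (2021) bound the error of bundled representations in terms of the incoherence of the codebook. Thomas et al. (2022, Theorems 2 and 3) give the cubic bounds quoted above. Clarkson, Ubaru and Yang (2023) give sufficient dimensions for membership and intersection queries in several architectures, including Bloom filters. These works analyze specified encodings and place no limit on what other encodings can do.

### 2.2 Lower Bounds for Linear Encodings

A matrix with restricted isometry constant $\varepsilon$ on all real $s$-sparse vectors needs $\Omega(\min\{m,s/\varepsilon^2\})$ rows for small $\varepsilon$ (Foucart and Rauhut, 2013, Chapter 6). With $\varepsilon=\Delta/s$, this has the same form as Theorem 1, and it is the closest precedent. Its proof examines the Gram matrix of the codewords of individual symbols. A general encoding has no such codewords.

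Garg, Kleinberg and Peng (2026) show that nearly $s^2\log m$ dimensions are needed to represent sparse features linearly and read each of them out linearly.

### 2.3 Lower Bounds for Arbitrary Encodings

For $s=1$, our problem is that of packing nearly orthogonal vectors. For $N\ge\varepsilon^{-2}$ unit vectors with pairwise dot-products at most $\varepsilon$ in absolute value, Welch (1974) gives $d=\Omega(\varepsilon^{-2})$, and Alon (2009) gives $d=\Omega(\varepsilon^{-2}\log N/\log(1/\varepsilon))$.

Alon's theorem can be applied to a family of records that pairwise agree in at most $\Delta\ge1$ features. Such a family has at most $q^{\Delta+1}$ members. The resulting bound is therefore of order at most $s^2\log q/(\Delta\log(s/\Delta))$, which falls short of ours by a factor $s/\Delta$ for polynomial alphabets.

Larsen and Nelson (2017) and Alon and Klartag (2017) prove that the Johnson–Lindenstrauss lemma is optimal against nonlinear maps, and Jain (2026) settles the remaining range of parameters. Their lower bounds count configurations to show that *some* point set is hard. They do not apply to a prescribed point set such as ours.

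Recent work on retrieval studies the dimension needed for other similarities, including membership with a margin (Bangachev et al., 2026) and maximum inner products (Jayaram et al., 2026). The classical tools used in our proofs are credited where they appear.

## 3. Problem Formulation and Data Model

We use the categorical data model of Thomas et al. (2022), with alphabets of equal size. Let $\mathcal A_1,\dots,\mathcal A_s$ be disjoint sets of $q\ge2$ symbols each, and put $m=sq$. A *record* is an element $x$ of $\mathcal X=\mathcal A_1\times\dots\times\mathcal A_s$. Its $s$-hot representation is $b(x)\in\{0,1\}^m$, so $b(x)\cdot b(x')$ counts the features on which $x$ and $x'$ agree.

**Definition 1 ($\Delta$-preserving encoding).** A pair of maps $\phi,\phi':\mathcal X\to\mathbb R^d$ is *$\Delta$-preserving* if there is a constant $\beta\in\mathbb R$ such that
$$|\phi(x)\cdot\phi'(x')-b(x)\cdot b(x')-\beta|\le\Delta\qquad\text{for all }x,x'\in\mathcal X.$$
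A single encoding $\phi$ is $\Delta$-preserving if the pair $(\phi,\phi)$ is.

The case $\phi'=\phi$, $\beta=0$ is the criterion of Thomas et al. The offset $\beta$ accommodates the bias of a Bloom filter, and any normalizing factor can be absorbed into $\phi$. We assume nothing about how $\phi$ is computed, or about its precision.

Throughout, $0<\Delta\le s/16$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Remark 1.** An encoding of all $s$-element subsets of an alphabet of size $m\ge2s$ restricts to an encoding of records with $q=\lfloor m/s\rfloor$. All of our lower bounds therefore hold for sets as well.

## 4. The Dimension Required to Encode Categorical Data

We begin with the cubic bound and a construction that meets it. We then consider very large alphabets, and finally pairs of encodings.

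### 4.1 A Lower Bound for Arbitrary Encodings

**Theorem 1.** *Every $\Delta$-preserving encoding $\phi:\mathcal X\to\mathbb R^d$ satisfies*
$$d\ge c\,\min\Big\{m,\ \frac{s^3}{\Delta^2}\Big\}.$$

The proof, in Appendix A.2, runs as follows. Keeping two symbols of each feature gives a Boolean cube of records. On each cube, $\phi$ is close on average to a linear map. This alone is not enough, because the nonlinear part can alter a dot-product by about $\sqrt{s\Delta}$, far more than $\Delta$.

The key observation is that the nonlinear part on one cube can have a large effect only through a small set of symbols. We discount those symbols when comparing two cubes. The discounted matrix of dot-products between their linear parts then has nuclear norm $O(\Delta)$, and so its minors are tiny. Thus the exterior powers of the linear parts form a very large, nearly orthogonal family, which forces $d$ to be large.

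**Remark 2.** Thomas et al. (2022, Theorem 1) show that two classes whose convex hulls are at squared distance $\gamma$ remain linearly separable whenever $\Delta<\gamma/6$. For $\gamma\le s/3$, Theorem 1 shows that meeting this hypothesis on all records costs $\Omega(\min\{m,s^3/\gamma^2\})$ dimensions. This is a statement about preserving similarity. We do not claim that separability itself is as expensive.

### 4.2 An Optimal Bloom Filter

The matching construction applies the Reed–Solomon superimposed code of Kautz and Singleton (1964) to each feature.

**Proposition 1.** *If $q\le(s/\Delta)^r$ for an integer $r\ge1$, there is an explicit Bloom filter that is $\Delta$-preserving after normalization and has $d\le4r^2s^3/\Delta^2$.*

*Proof.* Take a prime $p\in[rs/\Delta,2rs/\Delta]$. Since $p^r\ge q$, we can assign to the symbols $a\in\mathcal A_i$ distinct polynomials $f_a$ of degree less than $r$ over $\mathbb F_p$. Use the $p$ hash-functions
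$$\psi_t(a)=(i,t,f_a(t))\in[s]\times\mathbb F_p^2,\qquad t\in\mathbb F_p,$$
and divide the resulting filter by $\sqrt p$. A feature on which two records agree contributes $1$ to their dot-product. Any other feature contributes between $0$ and $(r-1)/p\le\Delta/s$. ∎

Since $b$ itself is an exact encoding in dimension $m$, we obtain:

**Corollary 1.** *Fix $r$, and suppose $q\le(s/\Delta)^r$. The least dimension of a $\Delta$-preserving encoding is $\Theta(\min\{m,s^3/\Delta^2\})$.*

For example, take $\Delta=1/3$, so that rounding a dot-product gives the number of agreements exactly. For $m=s^{O(1)}$, the optimal dimension is $\Theta(\min\{m,s^3\})$. Until the alphabet has more than $s^3$ symbols, no encoding improves on the $s$-hot representation by more than a constant factor.

**Remark 3.** Corollary 1 is a direct-sum theorem for Welch's bound. Encoding one feature with error $\Delta/s$ costs $\Theta(\min\{q,s^2/\Delta^2\})$ dimensions in this range of $q$. Encoding $s$ features jointly, with total error $\Delta$, costs $s$ times as much.

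### 4.3 Very Large Alphabets

The Johnson–Lindenstrauss lemma, applied to the $q^s$ records, gives $d=O(s^3\log q/\Delta^2)$ for every $q$. One might hope that the cost of a large alphabet could be shared among the features. The next theorem shows that the two costs multiply.

**Theorem 2.** *If $q\ge(s/\Delta)^2$, every $\Delta$-preserving encoding $\phi:\mathcal X\to\mathbb R^d$ satisfies*
$$d\,\log^9(3d)\ge c\,\frac{s^3\log q}{\Delta^2}.$$

We prove this in Appendix A.3. The argument uses symmetric powers in place of exterior powers. It needs $\phi$ to be close to linear at every point of a cube, which accounts for most of the logarithmic loss.

Together, Theorems 1 and 2 show that, for all $q$, the optimal dimension is $\min\{m,s^3\log q/\Delta^2\}$ up to a factor polylogarithmic in that dimension.

### 4.4 Encoding Queries and Records Differently

A system may use one encoding for stored items and another for queries. The least dimension is then, up to an additive $1$ for the offset, the approximate rank (Alon et al., 2013) of the matrix $(b(x)\cdot b(x'))_{x,x'}$. The encoded vectors may now have arbitrary norms, and neither map need be close to linear.

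**Theorem 3.** *Every $\Delta$-preserving pair $\phi,\phi':\mathcal X\to\mathbb R^d$ satisfies*
$$d\ge c\,\min\Big\{m,\ \frac{s^3}{\Delta^2\log^2(3d)}\Big\}.$$

The proof is in Appendix A.4.

## 5. Conclusion and Discussion

Random codebooks and Bloom filters arrive at the same cubic dimension because that dimension is forced by the data. If all dot-products must be preserved, no choice of bundling operator, hash-function or training procedure can lower the exponent. A smaller dimension requires a weaker guarantee, such as accuracy on most pairs of records.

Our bounds are tight up to constants only for records over polynomial alphabets. Logarithmic gaps remain for larger alphabets, for pairs of encodings, and for unrestricted $s$-element sets. Removing the first gap entirely would, at $s=1$, close the gap between Alon's bound and the Johnson–Lindenstrauss lemma for nearly orthogonal vectors. We also do not know whether Theorem 2 holds for pairs of encodings. Finally, we have not optimized the constants, and the results should be read as statements about scaling.

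## Appendix

### A.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The nuclear norm of a square matrix is $\|A\|_*=\max_U\langle A,U\rangle$, where $U$ ranges over orthogonal matrices and $\langle A,U\rangle=\operatorname{tr}(A^TU)$. Set
$$k=\lceil s/2\rceil,\qquad \eta=\max\{2\Delta/s,\ q^{-1/2}\},\qquad \delta=\eta s.$$
Note that $s/\eta^2=\min\{m,s^3/(4\Delta^2)\}$.

We will use the inequality behind the bounds of Welch and Alon. For any nonzero square matrix $M$, Cauchy–Schwarz applied to its singular values gives
$$\operatorname{rank}M\ge(\operatorname{tr}M)^2/\|M\|_F^2.\tag{1}$$

A standard packing argument handles the cases in which the error is large.

**Lemma 1.** *Every $\Delta$-preserving pair has $d\ge cs\log q$.*

*Proof.* A Hamming ball of radius $s/4$ in $\mathcal X$ contains at most $2^{0.82s}(q-1)^{s/4}\le q^{0.82s}$ records. We can therefore choose, greedily, at least $q^{s/6}$ records at pairwise Hamming distance at least $s/4$.

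The vectors $(\phi(x)\cdot\phi'(x'))_{x'\in\mathcal X}$ lie in a space of dimension at most $d$. The $\ell_\infty$ distance between two of them is within $2\Delta$ of the Hamming distance between the corresponding records. For the chosen records it lies in $[s/8,2s]$. Comparing volumes gives $q^{s/6}\le33^d$. ∎

**Cubes.** A *cube* $P$ is a choice of an ordered pair $(a_i^+,a_i^-)$ of distinct symbols from each $\mathcal A_i$. A sign vector $y\in\{\pm1\}^s$ selects a record $x_P(y)$ from the cube. Define
$$F_P(y)=\frac{\phi(x_P(y))-\phi(x_P(-y))}{\sqrt2},\qquad B_Py=\sum_{i=1}^sy_i\,\frac{e_{a_i^+}-e_{a_i^-}}{\sqrt2}\in\mathbb R^m,$$
and define $F'_P$ from $\phi'$ in the same way.

The matrix $J_{PQ}=B_P^TB_Q$ is diagonal with entries in $[-1,1]$, and $J_{PP}=I$. Its $i$-th entry vanishes unless $P$ and $Q$ share a symbol of feature $i$. In that case we say that the cubes *meet* at $i$.

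Extend $F_P$ and $F'_P$ to $y\in[-1,1]^s$ by averaging over independent signs with mean $y$. The extensions are odd. Applying Definition 1 to four pairs of records cancels the offset $\beta$, and averaging gives
$$|F_P(y)\cdot F'_Q(z)-y^TJ_{PQ}z|\le\delta\qquad\text{for all }P,Q\text{ and all }y,z\in[-1,1]^s.\tag{2}$$

The next lemma converts nuclear norm estimates into a bound on the dimension.

**Lemma 2.** *For each cube $P$, let $L_P,L'_P$ be $d\times s$ matrices, and put $G_{PQ}=L_P^TL'_Q$. Suppose that $\|G_{PP}-I\|_*\le s/4$ for all $P$. Suppose also that to each pair $(P,Q)$ we can assign diagonal matrices $D,D'$, with diagonal entries in $(0,1]$, such that*
$$\|DG_{PQ}D'\|_*\le\alpha s\qquad\text{and}\qquad\mathbb E\,(\det D\det D')^{-2}\le K^s.$$
*Here $K\ge1$, and the expectation is over independent uniform cubes. Then $d\ge s/(90\alpha^2K^2)$.*

*Proof.* Let $\Pi(G)$ be the product of the $k$ largest singular values of $G$. This is the operator norm of the $k$-th exterior power of $G$, so it is submultiplicative. By the AM–GM inequality,
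$$\Pi(G_{PQ})\le\frac{\Pi(DG_{PQ}D')}{\det D\det D'}\le\frac{(2\alpha)^k}{\det D\det D'}.$$
Hence $\mathbb E\,\Pi(G_{PQ})^2\le(2\alpha K)^{2k}$.

At most $s/2$ singular values of $G_{PP}-I$ exceed $1/2$. So $G_{PP}$ has $k$ singular values that are at least $1/2$. Let $U_P,V_P\in\mathbb R^{s\times k}$ hold its top $k$ left and right singular vectors, and define a matrix indexed by cubes:
$$M_{PQ}=\det(U_P^TG_{PQ}V_Q)=\det\big((L_PU_P)^T(L'_QV_Q)\big).$$
Then $M_{PP}\ge2^{-k}$ and $|M_{PQ}|\le\Pi(G_{PQ})$. By the Cauchy–Binet formula, $\operatorname{rank}M\le\binom dk\le(ed/k)^k$. Now (1) gives
$$(ed/k)^k\ge4^{-k}(2\alpha K)^{-2k},$$
and so $d\ge k/(16e\alpha^2K^2)$. ∎

### A.2 Proof of Theorem 1

In this subsection and the next, $\phi'=\phi$. We need three lemmas. The first says that $F_P$ is nearly linear on average.

**Lemma 3.** *Let $y$ be uniform on $\{\pm1\}^s$, and let $L_P=\mathbb E[F_P(y)y^T]$. Then $\mathbb E\|F_P(y)-L_Py\|^2\le4\delta$.*

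*Proof.* Expand $F_P(y)=\sum_S\hat F(S)\prod_{i\in S}y_i$. Only sets of odd size occur, and the singletons contribute $L_Py$. Obtain $z$ by flipping each sign of $y$ independently with probability $1/4$. Then
$$\mathbb E\|F_P(y)\|^2-2\,\mathbb E[F_P(y)\cdot F_P(z)]=\sum_S(1-2^{1-|S|})\|\hat F(S)\|^2\ge\frac34\sum_{|S|\ge3}\|\hat F(S)\|^2.$$
By (2), the left side is at most $(s+\delta)-2(s/2-\delta)=3\delta$. ∎

The second lemma describes the effect of an arbitrary vector on the encoded data by a system of weights on the symbols.

**Lemma 4.** *For every $h\in\mathbb R^d$ there is $w\in\mathbb R^m$ with $\|w\|\le\|h\|$ such that*
$$|h\cdot F_Q(z)-w\cdot B_Qz|\le\sqrt\delta\,\|h\|\qquad\text{for all }Q\text{ and all }z\in[-1,1]^s.$$

*Proof.* By averaging, it suffices to treat sign vectors $z$. Let $\mu$ be a real vector indexed by the pairs $(Q,z)$, with $\|\mu\|_1\le1$. By (2),
$$\Big\|\sum\mu_{Q,z}F_Q(z)\Big\|^2\le\Big\|\sum\mu_{Q,z}B_Qz\Big\|^2+\delta.$$
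It follows that
$$\min_{\|w\|\le\|h\|}\sum\mu_{Q,z}\big(h\cdot F_Q(z)-w\cdot B_Qz\big)\le\sqrt\delta\,\|h\|.$$
The minimax theorem provides one $w$ that works for every such $\mu$. ∎

We record a consequence. Given any matrices $L_P$, put $G_{PQ}=L_P^TL_Q$ and $H_P(y)=F_P(y)-L_Py$. Let $w_{P,y}$ be the vector that Lemma 4 assigns to $H_P(y)$. Expanding
$$y^TG_{PQ}z=(F_P(y)-H_P(y))\cdot(F_Q(z)-H_Q(z))$$
and using (2) and Lemma 4, we obtain
$$\big|y^T(G_{PQ}-J_{PQ})z+w_{P,y}\cdot B_Qz+w_{Q,z}\cdot B_Py\big|\le\big(\sqrt\delta+\|H_P(y)\|\big)\big(\sqrt\delta+\|H_Q(z)\|\big).\tag{3}$$

The third lemma supplies correlated sign vectors at which to evaluate (3). It uses the rounding device of Krivine (1979). Put $\tau=\operatorname{arcsinh}1$ and $\kappa=2\tau/\pi\in(1/2,1)$.

**Lemma 5.** *Let $U$ be an $s\times s$ orthogonal matrix, and let $t,t'\in(0,1]^s$. There are jointly distributed vectors $y,z$, each uniform on $\{\pm1\}^s$, such that*
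$$\mathbb E[y_iz_j]=\kappa\,t_it'_jU_{ij},\qquad|\mathbb E[y_i\mid z]|\le t_i,\qquad|\mathbb E[z_j\mid y]|\le t'_j.$$

*Proof.* Let $\Sigma_{ij}=\sin(\tau U_{ij})$. The operator norm is submultiplicative under entrywise products, so the power series of the sine gives $\|\Sigma\|\le\sinh\tau=1$. Hence there are jointly Gaussian vectors $g,g'$, each standard, with cross-covariance $\Sigma$. They satisfy
$$\mathbb E[\operatorname{sign}g_i\operatorname{sign}g'_j]=\tfrac2\pi\arcsin\Sigma_{ij}=\kappa U_{ij}.$$
Set $y_i=\xi_i\operatorname{sign}g_i$ and $z_j=\xi'_j\operatorname{sign}g'_j$, where the $\xi_i,\xi'_j$ are further independent signs with means $t_i,t'_j$. ∎

**Proof of Theorem 1.** We must show that $d\ge cs/\eta^2$. If $\eta>104^{-2}$, this follows from Lemma 1, so assume $\eta\le104^{-2}$. We verify the hypotheses of Lemma 2 for the matrices $L'_P=L_P$ of Lemma 3. By that lemma and Cauchy–Schwarz, the right side of (3) has expectation at most $9\delta$ whenever $y$ and $z$ are each uniform.

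*A cube against itself.* Average (3), with $Q=P$, over the vectors of Lemma 5 with all $t_i=t'_j=1$. Each term involving $w$ has expected absolute value at most $2\sqrt{\delta s}$. Thus $\kappa\langle G_{PP}-I,U\rangle\le9\delta+4\sqrt{\delta s}$ for every orthogonal $U$, and
$$\|G_{PP}-I\|_*\le26\sqrt\eta\,s\le s/4.$$

*Two cubes.* For each cube $P$ and symbol $a$, define
$$\omega_P(a)=\mathbb E_y|w_{P,y}(a)|+\sqrt\eta\;\mathbf 1[a\text{ is a symbol of }P],$$
where $y$ is uniform. Then
$$\|\omega_P\|^2\le(2\sqrt\delta+\sqrt{2\delta})^2\le12\delta.\tag{4}$$
Given $P$ and $Q$, let $r'_j$ be the sum of $\omega_P$ over the two symbols of $Q$ in feature $j$. Let $r_i$ be the sum of $\omega_Q$ over the two symbols of $P$ in feature $i$. Put
$$t_i=\frac\eta{\eta+r_i},\qquad t'_j=\frac\eta{\eta+r'_j},\qquad D=\operatorname{diag}(t),\qquad D'=\operatorname{diag}(t').$$

Average (3) over the vectors of Lemma 5 with these $t,t'$. Conditioning on $y$ gives
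$$|\mathbb E[w_{P,y}\cdot B_Qz]|\le\sum_jr'_jt'_j\le\eta s=\delta.$$
Conditioning on $z$ gives the same bound for $|\mathbb E[w_{Q,z}\cdot B_Py]|$. Where the cubes meet, $t_i,t'_i\le\sqrt\eta$, so $|\mathbb E[y^TJ_{PQ}z]|\le\delta$. Therefore $\kappa\langle DG_{PQ}D',U\rangle\le12\delta$ for every orthogonal $U$, and
$$\|DG_{PQ}D'\|_*\le24\eta s.$$

*The cost of the discounts.* Fix $P$, and let $W_j=\sum_{a\in\mathcal A_j}\omega_P(a)^2$. When $Q$ is uniform, the $r'_j$ are independent, and
$$\mathbb E\,(r'_j)^4\le\frac{16}q\sum_{a\in\mathcal A_j}\omega_P(a)^4\le16\eta^2W_j^2,$$
because $1/q\le\eta^2$. Hence
$$\mathbb E\,(1+r'_j/\eta)^4\le8(1+16W_j^2/\eta^2)\le8(1+4W_j/\eta)^2.$$
By (4), the average of the numbers $W_j/\eta$ is at most $12$. The AM–GM inequality now gives $\mathbb E\,(\det D')^{-4}\le(8\cdot49^2)^s$. The same holds for $D$, so by Cauchy–Schwarz,
$$\mathbb E\,(\det D\det D')^{-2}\le(8\cdot49^2)^s.$$

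Lemma 2 applies with $\alpha=24\eta$ and $K=8\cdot49^2$, and gives $d\ge cs/\eta^2$. ∎

### A.3 Proof of Theorem 2

We first replace Lemma 3 by a uniform estimate. Its proof combines the dyadic argument for quasi-linear maps (Enflo et al., 1975; Kalton, 1978) with Gaussian averaging as in the extension theorem of Maurey (1974).

**Lemma 6.** *For every cube $P$ there is a matrix $L_P$ such that*
$$\|F_P(y)-L_Py\|^2\le C\delta\log(2s)\log^2(4sd)\qquad\text{for all }y\in[-1,1]^s.$$

*Proof.* By averaging, it suffices to treat sign vectors. Each of them imposes a convex constraint on $L_P\in\mathbb R^{d\times s}$. By Helly's theorem, it suffices to satisfy the constraints for an arbitrary list $y_1,\dots,y_N$ of sign vectors, where $N$ is a power of two with $sd<N\le2sd$. By the minimax theorem, it then suffices to bound
$$\inf_L\sum_{n}p_n\|F_P(y_n)-Ly_n\|^2$$
for each probability vector $p$.

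Define $\tilde F(v)=\|v\|_\infty F_P(v/\|v\|_\infty)$ on $\mathbb R^s$, with $\tilde F(0)=0$. This map is odd and homogeneous. By (2),
$$|\tilde F(v)\cdot\tilde F(v')-v\cdot v'|\le\delta\|v\|_\infty\|v'\|_\infty.$$
When the square below is expanded, the exact dot-products cancel, leaving
$$\|\tilde F(v+v')-\tilde F(v)-\tilde F(v')\|^2\le8\delta\big(\|v\|_\infty^2+\|v'\|_\infty^2\big).\tag{5}$$

Let $g_1,\dots,g_N$ be independent standard Gaussians, and put
$$v_I=\sum_{n\in I}g_n\sqrt{p_n}\,y_n,\qquad v=v_{[N]},\qquad Y=\sum_ng_n\sqrt{p_n}\,F_P(y_n).$$
Each coordinate of $v_I$ is Gaussian with variance $p(I)=\sum_{n\in I}p_n$. Hence $\mathbb E\|v_I\|_\infty^2\le Cp(I)\log(2s)$.

For a dyadic interval $I$ with halves $I',I''$, let $Z_I=\tilde F(v_I)-\tilde F(v_{I'})-\tilde F(v_{I''})$. These vectors sum to $\tilde F(v)-Y$. Within one dyadic level they are independent, and they have mean zero because $\tilde F$ is odd. By (5), their sum over one level has mean square at most $C\delta\log(2s)$. The triangle inequality over the $\log_2N$ levels gives
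$$\mathbb E\|\tilde F(v)-Y\|^2\le C\delta\log(2s)\log^2(4sd).$$

Finally, $(Y,v)$ is jointly Gaussian and centered, so the best mean-square predictor of $Y$ from $v$ is a linear function $Lv$. For this $L$,
$$\sum_np_n\|F_P(y_n)-Ly_n\|^2=\mathbb E\|Y-Lv\|^2\le\mathbb E\|Y-\tilde F(v)\|^2.\qquad∎$$

**Proof of Theorem 2.** Here $\eta=2\Delta/s$. Put $\Lambda=\log(3d)$. We must show that
$$d\ge\frac{cs\log q}{\eta^2\Lambda^9}.$$

Theorem 1 gives $d\ge cs/\eta^2$, so both $\log(2s)$ and $\log(1/\eta)$ are at most $C\Lambda$. Take the matrices $L_P$ from Lemma 6. Their residuals satisfy $\|H_P(y)\|^2\le\varepsilon s$, where
$$\varepsilon=C_0\Lambda^3\eta\ge\eta$$
for an absolute constant $C_0$.

Let $c_0$ be a sufficiently small absolute constant and $C_1$ a sufficiently large one. If $\varepsilon>c_0$, the claim follows from Lemma 1. If $\log q\le C_1\Lambda^3$, it follows from Theorem 1. So assume $\varepsilon\le c_0$ and $\log q>C_1\Lambda^3$, and put
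$$\lambda=\log(1/\varepsilon)\in[1,C\Lambda],\qquad\theta=\frac1{512\lambda^2}.$$

*Step 1: A family of cubes with little interference.* For $y\in\{0,\pm1\}^s$, let $T_{P,y}$ consist of the symbols of $P$ and the symbols $a$ with $|w_{P,y}(a)|>\varepsilon$. Then $|T_{P,y}|\le2s+s/\varepsilon\le3s/\varepsilon$. Say that $(P,y)$ *blocks* feature $j$ of $Q$ if one of the two symbols of $Q$ in that feature lies in $T_{P,y}$.

Call $y,z\in\{0,\pm1\}^s$ a *free pair* for $(P,Q)$ if $z$ vanishes on the features of $Q$ blocked by $(P,y)$, and $y$ vanishes on the features of $P$ blocked by $(Q,z)$. For a free pair, $y^TJ_{PQ}z=0$, and each term of (3) involving $w$ is at most $\sqrt2\,\varepsilon s$ in absolute value. The right side of (3) is at most $4\varepsilon s$. Hence
$$|y^TG_{PQ}z|\le7\varepsilon s\qquad\text{for every free pair.}\tag{6}$$

A *chain* is a sequence of $s+1$ vectors that starts at a sign vector and sets one coordinate to zero at a time. There are $2^ss!\le(2s)^s$ chains.

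Fix $P$ and a chain, and let $Q$ be uniform. Let $X$ count the features of $Q$ blocked by $(P,y)$ for some $y$ in the chain. The union of the sets $T_{P,y}$ along the chain has at most $6s^2/\varepsilon$ symbols. So $X$ is a sum of independent indicators with mean at most $12s^2/(\varepsilon q)$. The Chernoff bound $\Pr(X\ge u)\le(e\,\mathbb EX/u)^u$ gives
$$\Pr(X\ge\theta s)\le\Big(\frac{12es}{\theta\varepsilon q}\Big)^{\theta s}\le q^{-\theta s/2},$$
where the last step uses $12es/(\theta\varepsilon)\le e^{C\Lambda}\le\sqrt q$.

Draw $N=\lceil q^{\theta s/8}\rceil$ cubes independently. The probability that this event occurs for some chain and some ordered pair of them is at most $2(2s)^sq^{-\theta s/4}$. This is less than $1$ because $\log q>C_1\Lambda^3$. Fix a family for which the event never occurs.

*Step 2: Deleting a few rows and columns.* Let $P,Q$ be two different members of the family, and write $G=G_{PQ}$. Define
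$$\|A\|_\square=\max_{y,z\in[-1,1]^s}y^TAz.$$
Since $\|L_Py\|\le\sqrt{s+\delta}+\sqrt{\varepsilon s}$, and likewise for $Q$, we have $\|G\|_\square\le4s$. We claim that setting at most $s/\lambda$ rows and columns of $G$ to zero reduces this norm to at most $14\varepsilon s$.

Suppose some rows and columns have already been deleted, leaving a matrix $A$ of norm $V>0$. Choose a maximal collection of disjoint sets of columns, each of size at most $\theta s$ and each forming a submatrix of norm greater than $V/8$.

If there are $n$ such sets, there are disjointly supported vectors $z_1,\dots,z_n\in[-1,1]^s$ with $\|Az_i\|_1>V/8$. Khintchine's inequality in each coordinate, followed by Minkowski's inequality, gives
$$V\ge\mathbb E\Big\|\sum_i\pm Az_i\Big\|_1\ge\frac1{\sqrt2}\Big(\sum_i\|Az_i\|_1^2\Big)^{1/2}.$$
Thus $n\le128$. Choose a collection of sets of rows of $A$ in the same way, and delete both collections to obtain $A'$. By maximality, any submatrix formed by at most $\theta s$ rows, or at most $\theta s$ columns, of $A'$ has norm at most $V/8$.

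Let $y,z\in\{0,\pm1\}^s$ attain $\|A'\|_\square$ and be supported on the surviving rows and columns. While the pair is not free, set one offending coordinate to zero. This ends at a free pair $\tilde y,\tilde z$.

The successive values of $y$ lie on a single chain, and every coordinate removed from $z$ was blocked by one of them. By Step 1, fewer than $\theta s$ coordinates of $z$ were removed. The same holds for $y$. Using (6),
$$\|A'\|_\square=(y-\tilde y)^TA'z+\tilde y^TA'(z-\tilde z)+\tilde y^TG\tilde z\le V/4+7\varepsilon s.$$

After $\lceil\lambda\rceil\le2\lambda$ rounds, the norm is at most $4s\cdot4^{-\lambda}+\frac{28}3\varepsilon s\le14\varepsilon s$. At most $256\theta s\cdot2\lambda=s/\lambda$ rows and columns have been deleted in total. This proves the claim.

Let $D$ be diagonal, with entry $\varepsilon$ on the deleted rows and $1$ elsewhere, and define $D'$ likewise for the columns. Splitting $G$ into four blocks gives
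$$\|DGD'\|_\square\le14\varepsilon s+3\varepsilon\cdot4s=26\varepsilon s,\qquad\det D\det D'\ge\varepsilon^{s/\lambda}=e^{-s}.\tag{7}$$

*Step 3: Nearly orthogonal symmetric tensors.* Each $L_P$ has at least $k$ columns of squared norm at least $1/8$. Otherwise, the shorter columns would form a set $S$ of size greater than $s/2$. Random signs $y$ supported on $S$ would then give $\mathbb E\|L_Py\|^2<|S|/8$, whereas every such $y$ has
$$\|L_Py\|\ge\sqrt{|S|-\delta}-\sqrt{\varepsilon s}\ge\sqrt{|S|}/2.$$
Let $S_P$ index $k$ of the long columns. Put
$$\ell=\Big\lfloor\frac{\theta\log q}{16\lambda}\Big\rfloor,\qquad R=k\ell.$$
Since $\log q>C_1\Lambda^3$, we have $\ell\ge1$ and $R\ge cs\log q/\Lambda^3$. Also $\varepsilon^{-2R}\le q^{\theta s/8}\le N$.

Let $v_P$ be the coefficient of $\prod_{i\in S_P}y_i^\ell$ in the tensor-valued polynomial $(L_Py)^{\otimes R}$. It lies in the space of symmetric tensors, whose dimension is
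$$\binom{d+R-1}R\le\big(e(1+d/R)\big)^R.$$

For different members $P,Q$ of the family, $v_P\cdot v_Q$ is the coefficient of $\prod_{i\in S_P}y_i^\ell\prod_{j\in S_Q}z_j^\ell$ in $(y^TGz)^R$. By (7), replacing $G$ with $DGD'$ multiplies this coefficient by a factor of at least $e^{-s\ell}\ge e^{-2R}$. For complex $y,z$ with entries of modulus one, separating real and imaginary parts gives $|y^TDGD'z|\le104\varepsilon s$. A coefficient of a polynomial is bounded by its maximum modulus on the torus, so
$$|v_P\cdot v_Q|\le(104e^2\varepsilon s)^R.\tag{8}$$

We next bound $\|v_P\|$ from below. Let $l_i$, for $i\in S_P$, be the chosen columns, and let $g$ be a standard Gaussian vector in their span. Then $\mathbb E\log|l_i\cdot g|\ge-C$ and $\mathbb E\log\|g\|\le\frac12\log k$. So some unit vector $u$ satisfies
$$\prod_{i\in S_P}|l_i\cdot u|\ge(c/\sqrt k)^k.$$
The number $R!/(\ell!)^k$ is the largest of $\binom{R+k-1}{k-1}\le4^R$ multinomial coefficients that sum to $k^R$. Therefore
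$$\|v_P\|\ge|v_P\cdot u^{\otimes R}|=\frac{R!}{(\ell!)^k}\prod_{i\in S_P}|l_i\cdot u|^\ell\ge(c\sqrt s)^R.\tag{9}$$

By (8) and (9), the $N$ unit vectors $v_P/\|v_P\|$ have pairwise dot-products at most $(C_2\varepsilon)^R$ in absolute value. Here $C_2\ge1$ is an absolute constant that does not depend on $c_0$ or $C_1$. Applying (1) to their Gram matrix gives
$$\big(e(1+d/R)\big)^R\ge\frac1{N^{-1}+(C_2\varepsilon)^{2R}}\ge\frac12(C_2\varepsilon)^{-2R}.$$
For $c_0$ small enough, it follows that
$$d\ge\frac{cR}{\varepsilon^2}\ge\frac{cs\log q}{\eta^2\Lambda^9}.\qquad∎$$

### A.4 Proof of Theorem 3

We use Bernstein's inequality for polynomials: if a real polynomial $f$ of degree at most $n$ is bounded by $A$ in absolute value on $[-1,1]$, then $|f'(0)|\le nA$. Extracting a linear term in this way follows Pisier's bound on the $K$-convexity constant (Pisier, 1989, Chapter 2).

**Lemma 7.** *Let $\mathcal E:\{\pm1\}^s\times\{\pm1\}^s\to[-\delta,\delta]$ have rank at most $2^n$ as a matrix, where $n\ge1$ is an integer. For independent uniform $y,z$,*
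$$\big\|\mathbb E[\mathcal E(y,z)\,yz^T]\big\|_*\le7n\delta.$$

*Proof.* Take a singular value decomposition $\mathcal E(y,z)=\sum_i\sigma_i\alpha_i(y)\beta_i(z)$, with each of the two families of functions orthonormal under the uniform measure. Then $\sum_i\sigma_i^2\le\delta^2$, so $\sum_i\sigma_i\le2^{n/2}\delta$.

Fix an orthogonal matrix $U$ and independent standard Gaussian vectors $g,g'$. For $\rho\in[-1,1]$, define
$$f(\rho)=\mathbb E\,\mathcal E\Big(\operatorname{sign}g,\ \operatorname{sign}U^T\big(\rho g+\sqrt{1-\rho^2}\,g'\big)\Big).$$
Then $|f|\le\delta$. Expand the unit-norm functions $\alpha_i(\operatorname{sign}g)$ and $\beta_i(\operatorname{sign}U^Tg)$ in Hermite polynomials. This gives $f(\rho)=\sum_jf_j\rho^j$, and Cauchy–Schwarz gives $\sum_j|f_j|\le2^{n/2}\delta$. Since $\mathbb E[g\mid\operatorname{sign}g]=\sqrt{2/\pi}\,\operatorname{sign}g$, the linear coefficient is
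$$f_1=\frac2\pi\sum_i\sigma_i\,\mathbb E[\alpha_i(y)y]^T\,U\,\mathbb E[\beta_i(z)z]=\frac2\pi\big\langle\mathbb E[\mathcal E(y,z)\,yz^T],\,U\big\rangle.$$

On $[-1/2,1/2]$, the truncation of $f$ at degree $n$ is bounded by $\delta+2^{-n}2^{n/2}\delta\le2\delta$. Bernstein's inequality gives $|f_1|\le4n\delta$. Maximizing over $U$ bounds the nuclear norm by $2\pi n\delta$. ∎

**Proof of Theorem 3.** Let $L_P=\mathbb E[F_P(y)y^T]$, $L'_P=\mathbb E[F'_P(y)y^T]$ and $G_{PQ}=L_P^TL'_Q$. The function
$$\mathcal E(y,z)=F_P(y)\cdot F'_Q(z)-y^TJ_{PQ}z$$
has rank at most $d+s$, and it is bounded by $\delta$ by (2). Put $n=\lceil\log_2(d+s)\rceil$ and $\zeta=7n\eta$. Lemma 7 gives
$$\|G_{PQ}-J_{PQ}\|_*\le\zeta s\qquad\text{for all }P,Q.$$

For the bound on $d$ we need this estimate with the actual error $2\Delta$ in place of $\delta$. This is legitimate, since (2) holds with $2\Delta$ on its right side and Lemma 7 is homogeneous. So the display above holds with $\zeta$ replaced by
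$$\zeta_0=\max\{14n\Delta/s,\ q^{-1/2}\}.$$

We claim that $d\ge cs/\zeta_0^2$. If $\zeta_0>1/4$, this follows from Lemma 1. Otherwise $\|G_{PP}-I\|_*\le s/4$. Let $D=D'$ be diagonal, with entry $\sqrt{\zeta_0}$ where $P$ and $Q$ meet and $1$ elsewhere. Then
$$\|DG_{PQ}D\|_*\le\|G_{PQ}-J_{PQ}\|_*+\|DJ_{PQ}D\|_*\le2\zeta_0s.$$
Independent uniform cubes meet at each feature independently, with probability at most $4/q$. Hence
$$\mathbb E\,(\det D)^{-4}\le\Big(1+\frac4{q\zeta_0^2}\Big)^s\le5^s.$$
Lemma 2 proves the claim.

Finally, Lemma 1 gives $s\le Cd$, so $n\le C\log(3d)$. Thus
$$d\ge\frac{cs}{\zeta_0^2}\ge c\,\min\Big\{m,\ \frac{s^3}{\Delta^2\log^2(3d)}\Big\}.\qquad∎$$
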